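# Prediction From a Latent Pathway Among Arbitrary Genes

Claude

*Autonomous unpublished manuscript*

Supervised principal components rests on a model in which the outcome and an unknown set of $p_1$ genes share a few latent factors, while the remaining genes are independent of those factors. We let the remaining $p-p_1$ columns of the data matrix be arbitrary. We give a polynomial-time predictor and a low-degree lower bound whose rates have the same exponent for every polynomial scaling of $p_1$, $p$, and the sample size $N\le p$. For example, if $p$ is an integer power of $N$ and $p_1=p^\kappa\ge N$, then the rate is $N^{-\max(\kappa,1/2)}$, whereas unlimited computation achieves $N^{-1}$, both up to logarithmic factors. Under the low-degree conjecture, the exponent $1/2$ of the lasso can therefore be improved efficiently exactly when $\kappa>1/2$. The predictor allows several factors and needs no condition on eigenvalue gaps or marginal correlations.

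KEY WORDS: Computational lower bound; Factor model; Gene expression; List-decodable estimation; Regression.

## 1. INTRODUCTION

This article concerns the prediction of an outcome from $p$ gene expression measurements on $N\le p$ patients. The outcome is driven by a few unobserved biological factors. Those factors also drive a set $\mathcal P$ of $p_1$ genes, which we call the pathway. If $\mathcal P$ were known, we could predict with excess squared error of order $1/p_1+1/N$. The difficulty is that $\mathcal P$ is a small and unknown part of the array.

Bair, Hastie, Paul, and Tibshirani (2006) estimate $\mathcal P$ by screening on correlation with the outcome, and then regress on the principal components of the selected genes. Their theory takes the other genes to be independent of the factors. With several factors it also needs an identifiability condition on the marginal correlations. In their Section 11 they point out that this condition is hard to verify, and that the method fails when all genes are marginally related to the outcome.

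That failure raises a basic question. Is the presence of a pathway by itself enough for accurate prediction, whatever the other genes do? They might follow processes that almost coincide with the pathway's factors, or carry batch effects, or obey no model at all.

The answer depends on computation. With unlimited computation the other genes cost only logarithmic factors. In polynomial time we attain an explicit rate between the known-pathway rate and the slow rate of the lasso. Under the low-degree conjecture, its exponent cannot be improved. The polynomial-time procedure is our main contribution.

The starting point is to regard genes as data points in $\mathbb R^N$. Pathway genes are then a small minority of inliers, and the outcome is one point known to be an inlier. This is the semi-verified setting of Charikar, Steinhardt, and Valiant (2017). The closest earlier algorithms are the higher-moment methods of Kothari and Steinhardt (2017) and Diakonikolas, Kane, and Stewart (2018). To use moments of order $2r$, the former needs about $N^r$ *inliers*. Our procedure needs about $N^r$ points *in total*, and it remains useful with fewer. On the regression side, Paul, Bair, Hastie, and Tibshirani (2008), Bing, Bunea, Strimas-Mackey, and Wegkamp (2021), and Giglio, Xiu, and Zhang (2023) treat several factors, but place a factor model on all of the features.

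Section 2 describes the procedure and the model. Section 3 summarizes the rates, and Section 4 compares them with other approaches. Section 5 gives the theorems and their proofs. Section 6 records two consequences, and Section 7 discusses limitations. The Appendix proves three lemmas used in Section 5.

## 2. THE PROCEDURE

### 2.1 Description

Let $X$ be the $N\times p$ matrix with columns $x_j$, let $y$ be the outcome vector, and put $L=\log N$. The only input besides the data is an upper bound $K$ on the number of factors. In outline:

1. Denoise a fresh batch of genes by regressing each on the current list of subspaces.
2. For every choice of at most $K$ denoised genes, project them out of further fresh genes.
3. Sweep through these residuals, extracting principal components from their tensor products. These give the new list.
4. After $\lceil 2L\rceil$ rounds, let the outcome choose among the listed subspaces.

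Supervision thus comes last. We now define each part. Throughout, $\Pi_T$ is the orthogonal projection onto $T$.

*Blocks and Dictionaries.* Put the patients in random order. Split $\{1,\dots,N\}$ recursively into nearly equal halves, down to singletons, and call the resulting sets *blocks*. A subscript $B$ denotes restriction to the rows in $B$. A *dictionary* $\mathcal D$ is a list of pairs $(B,T)$, with $B$ a block and $T$ a subspace of $\mathbb R^B$. It always contains the pairs $(\{i\},\mathbb R)$.

*The Forecaster.* Given $\mathcal D$ and a response vector $y$, we predict $y_1,y_2,\dots$ in turn. All responses and expert predictions are truncated to $[-2L,2L]$. Each pair $(B,T)$ is an expert that is active at the patients $i\in B$. If $q_i^\top$ are the rows of an orthonormal basis of $T$, the expert predicts

$$q_i^\top\Big(N^{-1}I+\sum_{i'\in B,\,i'\le i}q_{i'}q_{i'}^\top\Big)^{-1}\sum_{i'\in B,\,i'<i}q_{i'}y_{i'}.\tag{1}$$

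This is the rule of Vovk (2001) and Azoury and Warmuth (2001). The experts are combined as in Freund, Schapire, Singer, and Warmuth (1997). All weights start at 1, and the forecast $\hat f_i$ is the weighted mean of the active predictions. An active expert that predicted $\hat y$ then has its weight multiplied by

$$\exp\big[\{(\hat f_i-y_i)^2-(\hat y-y_i)^2\}/(32L^2)\big].$$

*A Sweep.* The input is a subspace $T_0\subset\mathbb R^N$, disjoint blocks $B_1,\dots,B_r$, an integer $\Lambda$, a *reference* batch of genes, and a *working* batch. Form the residuals

$$z_{jl}=(I-\Pi_{T_{0,B_l}})\,x_{j,B_l},\qquad l=1,\dots,r.$$

Let $\mathcal R$ be the span of the tensors $z_{i1}\otimes\cdots\otimes z_{ir}$ of the reference genes, or any line if these all vanish. Put $d=\dim\mathcal R\le p$. Start with the operator $A=0$ on $\mathcal R$, and treat the working genes $j$ one at a time.

(a) Put $\rho=e^{A}/\operatorname{tr}e^{A}$ on $\mathcal R$, extended by 0, and $\sigma=(\rho+\Pi_{\mathcal R}/d)/2$.

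(b) For $l=1,\dots,r$ in turn, define the positive semidefinite matrix $G_{jl}$ on $\mathbb R^{B_l}$ by

$$x^\top G_{jl}x=\operatorname{tr}\big[\sigma\,(\tilde z_{j1}\tilde z_{j1}^\top\otimes\cdots\otimes\tilde z_{j,l-1}\tilde z_{j,l-1}^\top\otimes xx^\top\otimes I\otimes\cdots\otimes I)\big].\tag{2}$$

Let $V_{jl}$ be the span of its $\min(\Lambda,|B_l|)$ leading eigenvectors, and put $\tilde z_{jl}=(I-\Pi_{V_{jl}})z_{jl}$.

(c) Put $t_j=\tilde z_{j1}\otimes\cdots\otimes\tilde z_{jr}$ and $g_j=t_j^\top\sigma t_j$. If $g_j>0$, add to $A$ the matrix

$$H_j=\frac{(\Pi_{\mathcal R}t_j)(\Pi_{\mathcal R}t_j)^\top}{2p\,g_j}.\tag{3}$$

The output is the collection of subspaces $V_{jl}$.

The normalization in (3) keeps $A$ small for any data. Pathway genes that kept their signal through step (b) would make $A$ large in one fixed direction. Some $V_{jl}$ must therefore absorb the signal of a pathway gene.

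*The Full Procedure.* Assign each gene independently and uniformly to one of $\lceil 2L\rceil(2\lceil L^2\rceil+1)$ batches. Each round has one denoising batch and $\lceil L^2\rceil$ reference–working pairs. Let $\mathcal D_0$ contain only the singleton pairs.

In round $n$, apply the forecaster with $\mathcal D_{n-1}$ to each gene of the denoising batch, obtaining $\hat x_j$. Run a sweep for every combination of:

- a span $T_0$ of at most $K$ of these $\hat x_j$;
- $r\le\lceil\log p/\log N\rceil$ disjoint blocks;
- an integer $1\le\Lambda\le N$;
- one of the round's pairs of batches.

The dictionary $\mathcal D_n$ consists of the singleton pairs and all pairs $(B,\,T_{0,B}+V_1+\cdots+V_m)$. Here $m\le K$, and each $V$ was output for block $B$ by a sweep using $T_0$.

Finally, apply the forecaster with the last dictionary to the outcome. At this step include one more expert, which is always active. It is exponentiated gradient regression (Kivinen and Warmuth 1997) over the $\ell_1$ ball of radius $L$, with the entries of $X$ truncated to $[-2L,2L]$.

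### 2.2 An Underlying Model

We keep the pathway part of the model of Bair et al. (2006):

$$x_j=Ua_j+W_j\quad(j\in\mathcal P),\qquad y=f+\varepsilon,\qquad f=U\beta.\tag{4}$$

Here $U$ is an $N\times M$ matrix of factor values with $1\le M\le K$, and $W_j$ and $\varepsilon$ are independent errors. The columns $x_j$ with $j\notin\mathcal P$ are arbitrary fixed vectors. In particular, they may be chosen with full knowledge of $U$, $\beta$, and the loadings.

### 2.3 An Example

Let $h$ and $h'$ be independent vectors of random signs. Suppose that the pathway genes and the outcome measure $U=h+\tau h'$ with unit noise, and that all other genes measure $h$.

Every gene is then strongly correlated with the outcome. The covariances of the two kinds of gene with the outcome differ by $\tau^2$, while their sampling errors are of order $N^{-1/2}$. When $\tau^2\ll N^{-1/2}$, screening has little to work with. A predictor that settles for $h$ has error $\tau^2$, which can be far above $1/N$. Our lower bound refines this example so that the other genes also cancel the low-order moments of the pathway.

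## 3. RATES OF CONVERGENCE

Define

$$S_r=\Big(\frac{\max\{p,\sqrt{pN^r}\}}{p_1}\Big)^{1/r},\qquad S_*=\min\Big\{\sqrt N,\ \inf_{r\ge1}S_r\Big\},\tag{5}$$

where $r$ ranges over the integers. Section 5 establishes the following.

- The procedure of Section 2 has risk $1/p_1+S_*/N$, up to logarithmic factors, without knowing $p_1$.
- No low-degree polynomial estimator improves this by a power of $N$. Any polynomial-time estimator that did so would refute the low-degree conjecture for an explicit testing problem.
- Without limits on computation, the minimax risk is $1/p_1+1/N$, up to logarithmic factors.

With $p=N^\gamma$ and $p_1=p^\kappa$, the polynomial-time rate is $N^{-e(\gamma,\kappa)}$, where

$$e(\gamma,\kappa)=\min\Big\{\kappa\gamma,\ \max\Big[\tfrac12,\ \sup_{r\ge1}\min\Big(1-\tfrac{(1-\kappa)\gamma}{r},\ \tfrac12+\tfrac{(\kappa-1/2)\gamma}{r}\Big)\Big]\Big\}.\tag{6}$$

For integer $\gamma$ this equals $\min\{\kappa\gamma,\max(\kappa,1/2)\}$.

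## 4. SOME ALTERNATIVE APPROACHES

### 4.1 The Lasso

A weighted average of the pathway genes has bounded $\ell_1$ norm. Hence $\ell_1$-constrained regression has risk about $1/p_1+N^{-1/2}$, whatever the correlations (Greenshtein and Ritov 2004). The usual fast rate $p_1\log p/N$ is of no use when $p_1\ge N$. Zhang, Wainwright, and Jordan (2014) gave computational lower bounds for sparse regression with general designs. Our lower bound holds within the much smaller class (4).

### 4.2 List-Decodable Mean Estimation

When all loadings are equal, the pathway genes are inliers with a common mean, and they form a fraction $\alpha=p_1/p$ of the points. Methods based on moments of order $2r$ reach squared error about $\alpha^{-1/r}$. The moment certificate of Kothari and Steinhardt (2017) asks for about $N^r$ inliers, and the filter of Diakonikolas et al. (2018) asks for $N^{O(r)}/\mathrm{poly}(\alpha)$ points.

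Even granting error $\alpha^{-1/r}$ from $N^r$ inliers, the resulting exponent is at most $2-1/\kappa$. This gives no gain over the lasso unless $\kappa>2/3$. Table 1 illustrates the difference. Those methods do tolerate outliers that depend on the inliers' errors, which we do not allow. The move from $2/3$ to $1/2$ parallels that of Buhai, Kothari, and Steurer (2023) for semirandom planted clique.

*Table 1. Exponent $e$ in the Risk Bound $N^{-e}$ When $p=N^2$*

| $p_1$ | Lasso | List decoding | This article | Unlimited computation |
|---|---|---|---|---|
| $N$ | 1/2 | 0 | 1/2 | 1 |
| $N^{5/4}$ | 1/2 | 1/4 | 5/8 | 1 |
| $N^{3/2}$ | 1/2 | 1/2 | 3/4 | 1 |
| $N^{7/4}$ | 1/2 | 3/4 | 7/8 | 1 |

### 4.3 Matrix Exponential Weights

The matrix $\rho$ in a sweep is the exponential weighting of Tsuda, Rätsch, and Warmuth (2005). Dong, Hopkins, and Li (2019) used such weights for outlier removal, and Diakonikolas, Kane, Kongsgaard, Li, and Tian (2021) used them for list decoding. The quantity $\sqrt{pN^r}$ in (5) is the noise level familiar from tensor unfolding (Richard and Montanari 2014). The new elements here are the successive projections in (2) and their combination with the reference space $\mathcal R$.

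## 5. THEORETICAL RESULTS

### 5.1 Setup

Fix $K$, $\Gamma\ge1$, and $c_0\in(0,1]$, and let $N\le p\le N^\Gamma$. Let $\mathcal C(N,p,p_1)$ be the class of models (4) with $|\mathcal P|=p_1$ that satisfy two conditions.

**A1.** The rows of $U$ have norm at most $L$. Also $\|\beta\|\le1$, $\|a_j\|\le1$, and $\sum_{j\in\mathcal P}a_ja_j^\top\succeq c_0p_1I$.

**A2.** The entries $\xi$ of $\varepsilon$ and of $W_j$, $j\in\mathcal P$, are independent and satisfy $\mathbb Ee^{t\xi}\le e^{t^2/2}$ for all real $t$.

Condition A1 makes the signal eigenvalues proportional to $p_1$, as in Remark 1 of Bair et al. (2006). The errors may have different, unknown distributions. The risk of an estimator is

$$R(\hat f)=N^{-1}\mathbb E\|\hat f-f\|^2 .$$

Constants $C,c>0$ depend only on $K$, $\Gamma$, and $c_0$, and $N$ is taken large. We write $a\gg b$ for $a/b\to\infty$. Running time counts arithmetic operations and eigendecompositions.

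### 5.2 The Polynomial-Time Rate

**Theorem 1.** The procedure of Section 2.1 runs in time $Cp^{O(K)}$, and uniformly over $\mathcal C(N,p,p_1)$,

$$R(\hat f)\le CL^{13}\Big(\frac1{p_1}+\frac{S_*}{N}\Big).$$

The proof uses three lemmas. Define

$$\operatorname{cost}(\mathcal D)=\min\sum_{(B,T)}\big\{\|(I-\Pi_{T})U_B\|_F^2+L^3(1+\dim T)\big\},$$

where the minimum is over collections of pairs in $\mathcal D$ whose blocks partition the patients. The singletons show that $\operatorname{cost}(\mathcal D)\le2NL^3$.

**Lemma 1.** Let $|\mathcal D|\le N^C$. Apply the forecaster to a response $Ub+e$, where $\|b\|\le1$ and $e$ satisfies A2 and is independent of $\mathcal D$. Then

$$\mathbb E\|\hat f-Ub\|^2\le C\,\mathbb E\operatorname{cost}(\mathcal D).$$

For the outcome, with the extra expert included, this bound still holds, and also $\mathbb E\|\hat f-f\|^2\le C(N/p_1+L^5\sqrt N)$.

**Lemma 2.** Let $0<\theta\le\theta_0=\sqrt{c_0/8}/K$ and $C_0=8K/c_0$. There are sets $\mathcal P_1,\dots,\mathcal P_M\subset\mathcal P$, each with at least $c(\theta)p_1$ genes whose loadings have diameter at most $\theta$, such that

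$$\|E\|_F^2\le C_0\sum_{m=1}^M\|Ea_{j_m}\|^2\tag{7}$$

for all choices $j_m\in\mathcal P_m$ and all matrices $E$ with $M$ columns.

The third lemma is the central one. Put $\bar N=NL^3$. For a subspace $T_0$ and a block $B$, put

$$E_B=(I-\Pi_{T_{0,B}})U_B,\qquad s_B=\|E_B\|_F^2+\Lambda .$$

**Lemma 3.** Fix $r$ and $\delta\in(0,1]$. Consider a sweep with fixed $T_0$, blocks, and batches. Suppose that each of its two batches contains at least $k$ genes from a subset of $\mathcal P$ whose loadings have diameter at most $\delta/4$. Suppose that $\Lambda\to\infty$ and

$$k\Lambda^r\gg pL,\qquad k^2\Lambda^{2r}\gg p\bar N^rL,\qquad k\Lambda^{2r-1}\gg\bar N^r,\tag{8}$$

and, if $r\ge2$, that

$$k\Lambda^{r-1}\gg L^2\bar N^{r-1}.\tag{9}$$

Then, with probability at least $1/2$, some working gene $j$ of that subset and some $l$ satisfy

$$\|(I-\Pi_{V_{jl}})E_{B_l}a_j\|^2\le\delta s_{B_l}.\tag{10}$$

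*Proof of Theorem 1.* Since $N^r\le p^2$, each sweep takes time polynomial in $p$. There are $Cp^{O(K)}$ sweeps and dictionary entries, which gives the running time.

We always have $N^{-1}\|\hat f-f\|^2\le9L^2$. This settles the case $p_1<L^5$. The last bound of Lemma 1 settles the case $S_*=\sqrt N$. So assume that $p_1\ge L^5$ and $S:=S_*<\sqrt N$.

*Step 1: Choice of $r$.* On the range $N^r\ge p$ we have $S_r=\sqrt N(\sqrt p/p_1)^{1/r}$. This is either always at least $\sqrt N$ or increasing in $r$. So $S=S_r$ for some $r$ with $N^{r-1}<p$, and the procedure tries this $r$. Note that $S\ge1$. We claim that

$$p_1S^r\ge p,\quad p_1^2S^{2r}\ge pN^r,\quad p_1S^{2r-1}\ge N^r,\quad p_1S^{r-1}\ge N^{r-1}.\tag{11}$$

The first two follow from (5). If $N^r\le p$, the last two follow from the first and $1\le S\le N$.

If $N^r>p$, then $r\ge2$ and $p_1S^r=\sqrt{pN^r}$. From $S\le S_{r-1}$ we get $p_1S^{r-1}\le p$, so $S\ge\sqrt{N^r/p}$. Hence $p_1S^{2r-1}\ge p_1S^{r+1}\ge N^r$. Also $S<\sqrt N$ gives $p_1S^{r-1}\ge\sqrt{pN^{r-1}}\ge N^{r-1}$. This proves (11).

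Take $\Lambda=\lceil L^9S\rceil\le N$, and let $k\ge cp_1/L^3$. By (11), the ratios of left to right sides in (8) and (9) are at least constant multiples of

$$L^{9r-4},\qquad L^{15r-7},\qquad L^{15r-12},\qquad L^{6r-11}.$$

So (8) holds, and (9) holds when $r\ge2$.

*Step 2: The batches.* Let $C_1\ge1$ be $KC_0$ times the constant in the first bound of Lemma 1. Put $\delta=1/(2KC_0C_1)$, and apply Lemma 2 with $\theta=\min(\theta_0,\delta/4)$.

There are $O(L^3)$ batches. By the Chernoff bound, with probability at least $1-1/N$ every batch contains at least $k\ge cp_1/L^3$ genes from every $\mathcal P_m$. The complementary event adds at most $9L^2/N$ to the risk. Condition on a good assignment and on the order of the patients.

*Step 3: One round.* In round $n$, fix genes $j_m\in\mathcal P_m$ in the denoising batch. Let $T_0$ be the span of their denoised versions, and put $\Delta=\|(I-\Pi_{T_0})U\|_F^2$. The errors of these genes are independent of $\mathcal D_{n-1}$. By (7) and Lemma 1,

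$$\mathbb E\Delta\le C_0\sum_m\mathbb E\|\hat x_{j_m}-Ua_{j_m}\|^2\le C_1\mathbb E\operatorname{cost}(\mathcal D_{n-1}).\tag{12}$$

Restricting $\Pi_{T_0}U$ to blocks shows that $\sum_B\|E_B\|_F^2\le\Delta$ for every partition.

Call $B$ *$m$-good* if a sweep of this round using $T_0$ outputs a subspace $V\subset\mathbb R^B$, of dimension at most $\Lambda$, with $\|(I-\Pi_V)E_Ba_j\|^2\le\delta s_B$ for some $j\in\mathcal P_m$.

The $\lceil L^2\rceil$ pairs of batches are independent of each other and of $T_0$. Apply Lemma 3 to each pair. Except with probability $K(2N)^r2^{-L^2}\le1/N$, for every $m$, any $r$ disjoint blocks include an $m$-good one. Work on this event.

Call a block *good* if it is a singleton or is $m$-good for every $m$. Blocks at one depth of the splitting are disjoint, so at most $K(r-1)$ of them are not good. The maximal good blocks partition the patients. Each of them is either the whole set or a child of a block that is not good. Hence there are at most $CL$ of them.

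For a good block that is not a singleton, let $V_1,\dots,V_M$ be the subspaces that make it good. Then $\mathcal D_n$ contains $(B,T)$ with $T=T_{0,B}+V_1+\cdots+V_M$, and $\dim T\le K+K\Lambda$. For every $j\in\mathcal P$ and every $m$,

$$\|(I-\Pi_T)U_Ba_j\|\le\|(I-\Pi_{V_m})E_Ba_j\|.$$

So (7) gives $\|(I-\Pi_T)U_B\|_F^2\le KC_0\delta s_B$. Summing over the partition,

$$\operatorname{cost}(\mathcal D_n)\le KC_0\delta\Delta+CL^4\Lambda .$$

*Step 4: Iteration.* On the exceptional event the cost is at most $2NL^3$. By (12) and the choice of $\delta$,

$$\mathbb E\operatorname{cost}(\mathcal D_n)\le\tfrac12\mathbb E\operatorname{cost}(\mathcal D_{n-1})+CL^4\Lambda .$$

After $\lceil2L\rceil$ rounds, the expected cost is at most $CL^4\Lambda\le CL^{13}S$. Lemma 1 completes the proof. ∎

### 5.3 A Matching Lower Bound

**Theorem 2.** Fix $\gamma\ge1$ and $\kappa\in(0,1)$, and let $p=\lfloor N^\gamma\rfloor$ and $p_1=\lfloor p^\kappa\rfloor$. For any sufficiently small $\eta>0$, put $S=N^{-\eta}S_*$. There are distributions $\mathbb P$ and $\mathbb Q$, with $\mathbb Q$ standard Gaussian, for which the following hold.

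(a) Uniformly over polynomials $\Psi$ of degree at most $N^{\eta/2}$,
$$|\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi|\le o(1)\,(\mathbb E_{\mathbb Q}\Psi^2)^{1/2}.$$

(b) Any estimator with maximum risk $o(S/N)$ over $\mathcal C(N,p,p_1)$ gives, with one call and polynomial extra time, a test of $\mathbb Q$ against $\mathbb P$ whose two error probabilities tend to 0.

(c) Any estimator whose coordinates are polynomials of degree at most $N^{\eta/3}$ in $(X,y)$ has maximum risk at least $S/(4N)$ for large $N$.

*Remark 1.* All three statements are unconditional. The low-degree conjecture (Hopkins 2018; Kunisky, Wein, and Bandeira 2019), applied to this pair, says that (a) rules out a polynomial-time test with vanishing errors. Under that conjecture, (b) and Theorem 3 below show that (6) is the optimal polynomial-time exponent.

*Proof.* The moment matching follows Diakonikolas, Kane, and Stewart (2017, 2018), and the Hermite calculation follows Mao and Wein (2025). Constants here may depend on $\eta$. Take $\eta$ so small that $S\ge N^\eta$ and $p_1\ge N^\eta$.

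Put $\alpha=p_1/p$ and $S'=N^{\eta/2}S$. Let $r$ be the least positive integer with $S'^r\ge1/\alpha$; it is bounded in $N$. Since $S'<S_r$, (5) forces $S'^r<\sqrt{pN^r}/p_1$. Together with the minimality of $r$ and $\alpha\to0$, this gives

$$\alpha S^{r-1}\to0,\qquad p\alpha^2(S^2/N)^r\le N^{-\eta r}.\tag{13}$$

*Construction.* Let $\phi$ be the standard normal density and $\mathrm{He}_t$ the monic Hermite polynomials. Let $q$ be the even polynomial of degree at most $2r-2$ with

$$\int_{-1}^1q=0,\qquad\int_{-1}^1q\,\mathrm{He}_t=-4\alpha S^{t/2}\quad(t=2,4,\dots,2r-2).$$

The Gram matrix of $\mathrm{He}_0,\mathrm{He}_2,\dots,\mathrm{He}_{2r-2}$ on $[-1,1]$ is invertible. So $q$ exists, and $\sup_{[-1,1]}|q|\le C\alpha S^{r-1}\to0$. Define

$$\psi(x)=2\alpha\phi(x-\sqrt S)+2\alpha\phi(x+\sqrt S)+\big[(1-4\alpha)\phi(x)+q(x)1_{\{|x|\le1\}}\big].$$

The bracket is nonnegative for large $N$, so $\psi$ is a density.

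Put $\psi_t=\int\psi\,\mathrm{He}_t/\sqrt{t!}$. The mean of $\mathrm{He}_t$ under $\mathrm N(\mu,1)$ is $\mu^t$, so $\psi_t=0$ for $1\le t<2r$. Applying Cauchy–Schwarz to the term involving $q$ gives $|\psi_t|\le C\alpha S^{t/2}$ for $t\ge2r$.

The observation is $(\xi_1,\dots,\xi_p,\zeta,\zeta')$, with each component in $\mathbb R^N$. Under $\mathbb Q$ these are independent standard normal vectors. Under $\mathbb P$, draw $u$ uniformly from $\{\pm N^{-1/2}\}^N$. Given $u$, the vectors are independent. Each $\xi_j$ has density $\psi$ along $u$ and is independently standard normal on $u^\perp$. The vectors $\zeta$ and $\zeta'$ are $\mathrm N(\sqrt Su,I)$.

*Part (a).* Let $u'$ be an independent copy of $u$, and put $\varrho=u^\top u'$ and $D=N^{\eta/2}$. For standard normal $\xi$,

$$\mathbb E\,\mathrm{He}_t(u^\top\xi)\,\mathrm{He}_{t'}(u'^\top\xi)=1_{\{t=t'\}}\,t!\,\varrho^t .$$

Hence the projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ has squared norm $\sum_{t\le D}b_t\mathbb E\varrho^t$, where

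$$\sum_tb_tx^t=\Big(1+\sum_{t\ge2r}\psi_t^2x^t\Big)^pe^{2Sx}.$$

All $b_t$ are nonnegative. For $t\le D$ we have $\mathbb E\varrho^t\le x_0^t$ with $x_0=\sqrt{D/N}$. Also $Sx_0\le N^{-3\eta/4}$. By (13), the squared norm is at most

$$\exp\{Cp\alpha^2(Sx_0)^{2r}+2Sx_0\}=1+o(1).$$

The constant term contributes 1, so Cauchy–Schwarz gives (a).

*Part (b).* Draw a vector $h$ of random signs. Give the estimator the data $x_j=h+\xi_j$ and $y=h+\zeta$.

Under $\mathbb P$, let $\mathcal E$ be the event that at least $p_1$ columns come from the first mixture component of $\psi$. Then $\mathbb P(\mathcal E^c)\le e^{-p_1/4}$. On $\mathcal E$, let $\mathcal P$ consist of the first $p_1$ such columns. Condition on $u$, $h$, the component labels, and the other columns. The data then belong to $\mathcal C(N,p,p_1)$, with $M=1$, $a_j=\beta=1$, and $U=h+\sqrt Su$.

Put $\hat v=\hat f-h$. With probability tending to 1, $\|\hat v-\sqrt Su\|\le\sqrt S/2$, and then $u^\top\hat v/\|\hat v\|\ge1/3$. In that case $\zeta'^\top\hat v/\|\hat v\|$ is conditionally normal with variance 1 and mean at least $\sqrt S/3$. Under $\mathbb Q$ it is standard normal whenever $\hat v\ne0$. Rejecting when $\hat v\neq0$ and this statistic exceeds $\sqrt S/6$ proves (b).

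*Part (c).* Suppose that the maximum risk is below $S/(4N)$. Let $\Psi$ be the average of $\zeta'^\top\hat v$ over $h$. It is a polynomial of degree $D'\le N^{\eta/3}+1$.

Under $\mathbb Q$ the data conditionally belong to the class with $U=h$. So $\mathbb E_{\mathbb Q}\Psi=0$ and $\mathbb E_{\mathbb Q}\Psi^2\le S/4$. Under $\mathbb P$, the risk bound gives

$$\mathbb E_{\mathbb P}[\Psi\mid\mathcal E]=\mathbb E[\sqrt S\,u^\top\hat v\mid\mathcal E]\ge S/2.$$

Gaussian hypercontractivity gives $(\mathbb E_{\mathbb Q}\Psi^4)^{1/2}\le3^{D'}\mathbb E_{\mathbb Q}\Psi^2$. Applying (a) to $\Psi^2$ then gives $\mathbb E_{\mathbb P}\Psi^2\le3^{D'}S$. Hence

$$|\mathbb E_{\mathbb P}\Psi1_{\mathcal E^c}|\le(3^{D'}Se^{-p_1/4})^{1/2}\to0.$$

Thus $\mathbb E_{\mathbb P}\Psi\ge S/3$, which contradicts (a). ∎

### 5.4 The Rate With Unlimited Computation

The following benchmark shows that the term $S_*/N$ is not a statistical limit.

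**Theorem 3.** The minimax risk over $\mathcal C(N,p,p_1)$ lies between $c(1/p_1+1/N)$ and $C(L/p_1+L^3/N)$.

*Proof.* For the lower bound take $M=1$, $a_j=1$, standard normal errors, and all other columns 0. First let $\beta=1$, with the $U_i$ independent and uniform on $\{0,(p_1+1)^{-1/2}\}$. Each $U_i$ is measured $p_1+1$ times, so the two-point bound in each coordinate gives $c/p_1$. Next let all $U_i=1$ and $\beta\in\{0,N^{-1/2}\}$. The two-point bound gives $c/N$.

The upper bound combines predictive recursion (Newton 2002; Orseau, Lattimore, and Legg 2017) with tempered exponential weights (Leung and Barron 2006).

Let $\mathcal U$ be the set of $N\times K$ matrices with entries in $N^{-2}\mathbb Z\cap[-L,L]$, and let $\mathcal A=(N^{-2}\mathbb Z\cap[-1,1])^K$. Then $\log|\mathcal U|\le CNL$ and $\log|\mathcal A|\le CL$. Put $\mu_j=Ua_j$. Padding with zeros and rounding gives $U^*\in\mathcal U$ and $a_j^*\in\mathcal A$ with $\|U^*a_j^*-\mu_j\|\le1$.

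Let $\chi(x,m)=e^{-\|x-m\|^2/4}$, and let $\chi_V(x)$ be the average of $\chi(x,Va)$ over $a\in\mathcal A$. Start with $\pi_1$ uniform on $\mathcal U$. For $j=1,\dots,p$, put

$$Q_j=\sum_V\pi_j(V)\chi_V(x_j),\qquad\pi_{j+1}(V)=\pi_j(V)\,\frac{p+\chi_V(x_j)/Q_j}{p+1}.$$

Draw $(V,a)$ with probability proportional to $\pi_j(V)\chi(x_j,Va)$, and set $\hat x_j=Va$.

Each $\pi_j$ is a probability distribution, so $\pi_{p+1}(U^*)\le1$. In the numerator of the update, keep only the second term for $j\in\mathcal P$ and only the first for $j\notin\mathcal P$. This gives

$$\sum_{j\in\mathcal P}\log\frac{\chi_{U^*}(x_j)}{Q_j}\le\log|\mathcal U|+1+p_1\log(p+1).$$

Also $\mathbb E\log\{\chi(x_j,\mu_j)/\chi_{U^*}(x_j)\}\le\log|\mathcal A|+1/4$. So $\ell_j=\log\{\chi(x_j,\mu_j)/Q_j\}$ satisfies $\sum_{j\in\mathcal P}\mathbb E\ell_j\le CL(N+p_1)$.

Let $\lambda_j$ be the law of $Va$ when $V\sim\pi_j$ and $a$ is uniform. It is independent of $W_j$, so A2 gives

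$$\mathbb Ee^{\|\hat x_j-\mu_j\|^2/8-\ell_j}=\mathbb E\int e^{-\|m-\mu_j\|^2/8+W_j^\top(m-\mu_j)/2}\,\lambda_j(dm)\le1 .$$

By Jensen's inequality, $\mathbb E\|\hat x_j-\mu_j\|^2\le8\mathbb E\ell_j$. Hence each set $\mathcal P_m$ of Lemma 2, with $\theta=\theta_0$, contains a gene with expected squared error at most $CL(N/p_1+1)$.

Form the dictionary of singletons and of all spans of at most $K$ vectors $\hat x_j$ on the full block. By (7), its expected cost is at most $C(LN/p_1+L^3)$. Now apply Lemma 1. ∎

## 6. SOME GENERALIZATIONS

*New Patients.* The factors and the other genes may be random, provided that they are jointly independent of the errors in (4); we condition on them. Gaussian factors violate the bound in A1 with probability smaller than every power of $N$, which does not affect the rates.

The forecast $\hat f_i$ never uses $y_i$, and the patients are randomly ordered. For iid patients, $R(\hat f)$ is therefore the usual excess prediction error for a new patient whose expression profile is appended to $N-1$ training cases.

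*Denoising Every Pathway.* If $p_1\ge2/c_0$, any gene of $\mathcal P$ can be removed from $X$ and used as the outcome, with $c_0$ halved. Doing this for each column gives a single denoised matrix. It attains the rate of Theorem 1 on every gene of every set satisfying A1 and A2, at the rate determined by the size of that set.

## 7. DISCUSSION AND LIMITATIONS

A pathway is by itself enough for prediction at nearly the known-pathway rate. What the independence assumption of Bair et al. (2006) provides is ease of computation. Without it, and under the low-degree conjecture, the best efficient exponent is (6). Several limitations remain.

- The lower bound for general polynomial-time methods is conditional. The unconditional bound covers polynomial estimators, and our procedure is not itself a polynomial.
- For $\kappa\le1/2$, (13) holds with $r=1$, and the hard instance then has iid rows given the component labels. For $\kappa>1/2$ the construction generally uses columns that are dependent across patients. If rows must be iid, Theorem 1 still holds, but we do not know whether its exponent is optimal in that range.
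- The running time and logarithmic factors are large. We have not tested the procedure on data, and we do not propose it for routine use in this form.
- We assume a linear outcome, a fixed bound on the number of factors, and loadings of constant order. The other genes may not depend on the pathway's measurement errors. Censored outcomes and weak loadings remain to be studied.

## APPENDIX: PROOFS OF LEMMAS 1–3

### A.1 Proof of Lemma 1

The function $e^{-x^2/(32L^2)}$ is concave on $[-4L,4L]$. So the update never increases the total weight, and no weight exceeds $|\mathcal D|+1$. Taking logarithms, the forecaster's squared loss on an expert's block exceeds that expert's loss by at most $32L^2\log(|\mathcal D|+1)\le CL^3$.

For responses bounded by $2L$, Vovk (2001, thm. 1) shows that the loss of (1) is at most

$$\sum_{i\in B}(q_i^\top\vartheta-y_i)^2+\|\vartheta\|^2/N+4L^2\log\det\Big(I+N\sum_{i\in B}q_iq_i^\top\Big)$$

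for every $\vartheta$. Truncating the predictions can only lower this loss. Let $\vartheta$ be the coordinates of $\Pi_TU_Bb$, so that $\|\vartheta\|^2\le NL^2$. Since $\sum q_iq_i^\top=I$, the last two terms total at most $CL^3(1+\dim T)$.

Take the partition attaining $\operatorname{cost}(\mathcal D)$, and let $f^\circ$ equal $\Pi_TU_Bb$ on each of its blocks. On the event $\max_i|e_i|\le L$ no response is truncated, and

$$\|\hat f-y\|^2\le\|f^\circ-y\|^2+CL^3\sum_{(B,T)}(1+\dim T).$$

The complementary event has probability at most $2Ne^{-L^2/2}$. By Cauchy–Schwarz, it contributes at most 1 to $\mathbb E\|\hat f-y\|^2$. Both $\hat f_i$ and $f_i^\circ$ are independent of $e_i$. Taking expectations and subtracting $\mathbb E\|e\|^2$ gives the first claim.

For convex losses with gradients bounded by $G$ in sup norm, exponentiated gradient on the $\ell_1$ ball of radius $L$, with the standard step size, has regret at most $CLG\sqrt{N\log 2p}$ (Cesa-Bianchi and Lugosi 2006, chap. 2). Here $G\le CL^3$.

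Compare with $w_j=a_j^\top(\sum_{i\in\mathcal P}a_ia_i^\top)^{-1}\beta$ for $j\in\mathcal P$, and $w_j=0$ otherwise. Then $\|w\|_2^2\le1/(c_0p_1)$ and $\|w\|_1\le c_0^{-1/2}\le L$. The vector $f^\circ=Xw=f+\sum_jw_jW_j$ satisfies $\mathbb E\|f^\circ-f\|^2\le N/(c_0p_1)$. Repeating the preceding argument on the event that all errors in (4) are at most $L$ in absolute value gives the second claim. ∎

### A.2 Proof of Lemma 2

Partition the unit ball of $\mathbb R^M$ into $n_\theta$ cells of diameter at most $\theta$. Discard the cells containing fewer than $c_0p_1/(2n_\theta)$ loadings. The remaining loadings satisfy $\sum aa^\top\succeq(c_0p_1/2)I$.

Among them choose $b_1,\dots,b_M$ with the largest absolute determinant. By Cramér's rule, each remaining loading is a combination of the $b_m$ with coefficients in $[-1,1]$. For any unit vector $v$, some remaining loading has $(a^\top v)^2\ge c_0/2$. Hence $\sum_m(b_m^\top v)^2\ge c_0/(2K)$.

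Let $\mathcal P_m$ consist of the genes in the cell of $b_m$. Replacing each $b_m$ by $a_{j_m}$ changes the least singular value of $(b_1,\dots,b_M)$ by at most $\theta\sqrt K\le\sqrt{c_0/(8K)}$. That singular value therefore remains at least $C_0^{-1/2}$, which gives (7). ∎

### A.3 Proof of Lemma 3

Constants in this proof may also depend on $r$ and $\delta$.

*Step 1: The operator $A$ stays small.* The definition of $\sigma$ gives $\|\Pi_{\mathcal R}t_j\|^2\le2dg_j$ and $t_j^\top\rho t_j\le2g_j$. Hence $0\preceq H_j\preceq I$ and $\operatorname{tr}(\rho H_j)\le1/p$. By the Golden–Thompson inequality and $e^{H_j}\preceq I+2H_j$,

$$\operatorname{tr}e^{A+H_j}\le\operatorname{tr}(e^Ae^{H_j})\le(1+2/p)\operatorname{tr}e^A .$$

Initially $\operatorname{tr}e^A=d\le p$. So, for any data, the final operator satisfies

$$\|A\|\le\log p+2.\tag{A.1}$$

*Step 2: A test direction.* Let $\mathcal I$ and $\mathcal J$ consist of $k$ genes of the given subset in the reference and working batches, respectively. Condition on all other columns. Write $E_l=E_{B_l}$, $s_l=s_{B_l}$, and $s=\prod_ls_l\ge\Lambda^r$.

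For $j\in\mathcal I\cup\mathcal J$ we have $z_{jl}=v_{jl}+w_{jl}$, with $v_{jl}=E_la_j$. The errors $w_{jl}$ are independent over both indices, because the blocks are disjoint. They satisfy $\mathbb Ee^{x^\top w_{jl}}\le e^{\|x\|^2/2}$, so they have mean 0 and covariance at most $I$. Since $\|v_{jl}\|^2\le\|E_l\|_F^2\le NL^2$,

$$\mathbb E\|z_{jl}\|^2\le\bar N,\qquad\|\mathbb Ez_{jl}z_{jl}^\top\|\le\min(s_l,\bar N).\tag{A.2}$$

Define

$$\nu=\frac1k\sum_{i\in\mathcal I}\bigotimes_lz_{il}\in\mathcal R,\qquad\bar\nu=\mathbb E\nu=\frac1k\sum_{i\in\mathcal I}\bigotimes_lv_{il},\qquad Z=\nu-\bar\nu .$$

Then $\|\bar\nu\|^2\le s$ and $\mathbb E\|Z\|^2\le\bar N^r/k$.

*Step 3: Contractions of $Z$.* For $j\in\mathcal J$ and $F\subset\{1,\dots,r\}$, let $Z_{jF}$ be $Z$ contracted with $w_{jl}$ in every position $l\notin F$. Let $\|Z_{jF}\|_*$ be the largest absolute value of its contraction with unit vectors in the positions of $F$.

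The $w_{jl}$ are independent of each other and of $Z$, with covariance at most $I$. Bounding $\|\cdot\|_*$ by the Euclidean norm gives

$$\mathbb E\|Z_{jF}\|_*^2\le\bar N^r/k.\tag{A.3}$$

For $|F|\ge2$ we need the sharper bound

$$\mathbb E\|Z_{jF}\|_*^2\le CL^2\Big(\frac{\bar N^{r-1}\max_ls_l}{k}+\frac{\bar N^r}{k^2}\Big).\tag{A.4}$$

By Tropp (2016, thm. I), independent mean-zero $d_1\times d_2$ matrices $\Xi_i$ satisfy

$$\mathbb E\Big\|\sum_i\Xi_i\Big\|^2\le C\log^2(d_1+d_2)\Big\{\Big\|\sum_i\mathbb E\Xi_i\Xi_i^\top\Big\|+\Big\|\sum_i\mathbb E\Xi_i^\top\Xi_i\Big\|+\mathbb E\max_i\|\Xi_i\|^2\Big\}.$$

Pick $l_1\in F$. Let $\mathbb E'$ denote expectation given $(w_{jl})_l$, and put

$$Y_i=\Big(\prod_{l\notin F}z_{il}^\top w_{jl}\Big)\,z_{il_1}\Big(\bigotimes_{l\in F\setminus\{l_1\}}z_{il}\Big)^\top,\qquad\Xi_i=\frac{Y_i-\mathbb E'Y_i}{k}.$$

Then $\sum_{i\in\mathcal I}\Xi_i$ is $Z_{jF}$ arranged as a matrix, so its spectral norm bounds $\|Z_{jF}\|_*$.

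By independence over $l$ and (A.2), both $\|\mathbb E'Y_iY_i^\top\|$ and $\|\mathbb E'Y_i^\top Y_i\|$ are at most

$$\bar N^{|F|-1}\big(\max_ls_l\big)\prod_{l\notin F}\mathbb E'(z_{il}^\top w_{jl})^2 .$$

The last product has expectation at most $\bar N^{r-|F|}$. Centering only decreases the two second-moment matrices.

The sub-Gaussian maximal inequality gives $\mathbb E\max_i\|z_{il}\|^2\le CNL^2$. Applied again, conditionally on the $z_{il}$, it gives $\mathbb E\max_i(z_{il}^\top w_{jl})^2\le CNL^3$. Independence over $l$ now yields $\mathbb E\max_i\|Y_i\|^2\le C\bar N^r$. By Jensen's inequality, $\mathbb E\max_i\|\Xi_i\|^2\le C\bar N^r/k^2$. Applying Tropp's bound under $\mathbb E'$ and then averaging proves (A.4).

*Step 4: Regular genes.* For $j\in\mathcal J$, write $\Pi_{jl}=\Pi_{V_{jl}}$, and put

$$g_{j0}=1,\qquad g_{jl}=\tilde z_{jl}^\top G_{jl}\tilde z_{jl},\qquad e_{jl}=\tilde z_{jl}-w_{jl}=(I-\Pi_{jl})v_{jl}-\Pi_{jl}w_{jl}.$$

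By (2), $\operatorname{tr}G_{jl}=g_{j,l-1}$ and $g_{jr}=g_j$. On $V_{jl}^\perp$, the eigenvalues of $G_{jl}$ are therefore at most $g_{j,l-1}/\Lambda$.

The matrices $G_{jl}$ and $\Pi_{jl}$ are determined before $z_{jl}$ is read, so they are independent of $w_{jl}$. Conditionally on everything read earlier,

$$\mathbb Eg_{jl}\le g_{j,l-1}\Big(\frac{\|v_{jl}\|^2}{\Lambda}+1\Big)\le g_{j,l-1}\frac{s_l}{\Lambda},$$

$$\mathbb E\|e_{jl}\|^2\le\|v_{jl}\|^2+\Lambda\le s_l,\qquad\mathbb E\|E_l^\top(I-\Pi_{jl})w_{jl}\|^2\le s_l .$$

Let $C_2=8(3r+2^r)$. Call $j$ *regular* if, for all $l$ and $F$,

$$g_{jl}\le C_2g_{j,l-1}s_l/\Lambda,\qquad\|e_{jl}\|^2\le C_2s_l,$$

$$\|E_l^\top(I-\Pi_{jl})w_{jl}\|^2\le C_2s_l,\qquad\|Z_{jF}\|_*^2\le C_2\mathbb E\|Z_{jF}\|_*^2 .$$

By Markov's inequality, each $j$ fails to be regular with probability at most $1/8$. Two more uses of that inequality show that, with probability at least $1/2$, at least $k/2$ genes of $\mathcal J$ are regular and $\|Z\|^2\le4\bar N^r/k$. Work on this event, and suppose that (10) fails for every $j\in\mathcal J$ and every $l$.

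*Step 5: Regular genes align with $\nu$.* Let $j$ be regular and $i\in\mathcal I$. Put $\tilde v=(I-\Pi_{jl})v_{jl}$, so that $\delta s_l<\|\tilde v\|^2\le s_l$. The diameter condition gives $\|v_{il}-v_{jl}\|\le\delta\sqrt{s_l}/4$. Therefore

$$\begin{aligned}v_{il}^\top\tilde z_{jl}&=\|\tilde v\|^2+(v_{il}-v_{jl})^\top\tilde v+a_i^\top E_l^\top(I-\Pi_{jl})w_{jl}\\&\ge\tfrac34\delta s_l-\sqrt{C_2s_l}\ \ge\ \tfrac12\delta s_l,\end{aligned}$$

because $s_l\ge\Lambda\to\infty$. Multiplying over $l$ and averaging over $i$ gives $\bar\nu^\top t_j\ge(\delta/2)^rs$.

Next expand $t_j=\bigotimes_l(w_{jl}+e_{jl})$. Although the $e_{jl}$ depend on $Z$, the definition of $\|\cdot\|_*$ gives

$$|Z^\top t_j|\le\sum_F\|Z_{jF}\|_*\prod_{l\in F}\|e_{jl}\| .$$

Square each term and divide by $s^2$. For $|F|\le1$, (A.3) bounds the result by $C\bar N^r/(k\Lambda^{2r-1})$, which tends to 0 by (8). For $|F|\ge2$, (A.4) bounds it by

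$$CL^2\,\frac{\bar N^{r-1}}{k\Lambda^{r-1}}\Big(1+\frac{\bar N}{k\Lambda}\Big).$$

This tends to 0 by (9), which also implies $k\Lambda\ge\bar N$. Hence $(\nu^\top t_j)^2\ge cs^2$ for every regular $j$.

*Step 6: Contradiction.* For regular $j$ we have $g_j\le C_2^rs/\Lambda^r$. Also $g_j>0$, because $\nu\in\mathcal R$ and $\nu^\top t_j\ne0$. All updates are positive semidefinite, so

$$\nu^\top A\nu\ge\sum_{j\text{ regular}}\frac{(\nu^\top t_j)^2}{2pg_j}\ge c\,\frac{k\Lambda^r}{p}\,s .$$

On the other hand, (A.1) gives $\nu^\top A\nu\le CL\|\nu\|^2\le CL(s+\bar N^r/k)$. Dividing by $s\ge\Lambda^r$,

$$\frac{k\Lambda^r}{p}\le CL\Big(1+\frac{\bar N^r}{k\Lambda^r}\Big).$$

This contradicts the first two conditions of (8). ∎
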